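# SHARP UNIFORM BOUNDS FOR SCHRÖDINGER EIGENBASES AND OPTIMAL RATES OF DENSITY ESTIMATION BY ORTHOGONAL SERIES

Claude

*Autonomous unpublished manuscript*

## Summary

The rates of Ahmad (1982) for orthogonal series density estimates rest on a bound $|\phi_j|\le C(j+1)^{-\gamma}$, which the Hermite functions satisfy with $\gamma=1/12$. We determine how far this bound can be pushed. A positive nonincreasing sequence $a_j$ dominates the normalized eigenfunctions of some operator $-d^2/dx^2+V$ on the line, with $V$ continuous and tending to infinity, if and only if $\sum ja_j^4=\infty$. For convex $V$ the largest exponent is $\gamma=1/6$.

We then find the minimax rates for the least favourable basis, when the mixing coefficients are summable and the expansion has polynomially decaying tails. Ahmad's integrated rate is optimal for $0<\gamma<1/2$, even among eigenbases, but it improves by a power of $n$ for convex $V$. At $\gamma=1/2$ the rate is $(\log n)/n$ for arbitrary bases and $\sqrt{\log n}/n$ for eigenbases. The optimal pointwise and bivariate rates for arbitrary bases are also given.

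*Key words and phrases:* Density estimation, orthogonal series, eigenfunction bounds, minimax rates, strong mixing.

## 1. Introduction

Let $\{X_n\}$ be a strictly stationary sequence with strong mixing coefficients $\alpha(k)$ and square integrable marginal density $f$. Given a real orthonormal basis $\{\phi_j\}_{j\ge0}$ of $L^2(\mathbb R)$, put $\theta_j=\int f\phi_j$ and

$$\hat f(x)=\sum_{j=0}^{q}\hat\theta_j\phi_j(x),\qquad \hat\theta_j=n^{-1}\sum_{i=1}^n\phi_j(X_i).\tag{1.1}$$

Ahmad [1] assumes that $\sum\alpha(k)<\infty$ and that, for some $0\le\gamma<1/2$,

$$\|\phi_j\|_\infty\le C(j+1)^{-\gamma},\qquad j=0,1,\dots.\tag{1.2}$$

He bounds the integrated variance by $Cq^{1-2\gamma}/n$. If $\sum_{j>q}\theta_j^2=O(q^{-r+1-2\gamma})$ and $q\asymp n^{1/r}$, this gives

$$\mathrm E\int(\hat f-f)^2=O(n^{-1+(1-2\gamma)/r}).\tag{1.3}$$

The gain over Schwartz [15] comes from $\gamma$. This raises two questions: how large can $\gamma$ be, and does (1.3) extract everything that (1.2) contains?

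The Hermite functions are the eigenfunctions of $-d^2/dx^2+x^2$. This is why a condition on their coefficients amounts to smoothness and decay of $f$. We therefore pay most attention to bases of the same kind. By a *potential* we mean a continuous $V\ge0$ with $V(x)\to\infty$ as $|x|\to\infty$. The operator $H=-d^2/dx^2+V$, with quadratic form $\mathcal E(u)=\int(u'^2+Vu^2)$, has simple eigenvalues $0<\lambda_0<\lambda_1<\cdots\to\infty$. Its normalized eigenfunctions, in this order, form the *eigenbasis* of $V$.

Earlier work concerns particular or regular potentials. Walter [18] used the exponent $1/12$ for independent data. The Hermite variance is now known to have the smaller order $\sqrt q/n$, and the resulting rate is minimax; see Belomestny, Comte and Genon-Catalot [2] and Comte, Duval and Sacko [7]. For regular potentials that grow like $|x|^p$, the eigenfunctions peak at the turning points, and $\gamma=1/(p+2)-1/6$; see Yajima and Zhang [19] for $p>2$. This expression is below $1/3$ for every $p>0$. We know of no earlier determination of the bounds that an arbitrary eigenbasis can satisfy.

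Section 2 gives this determination. The turning point peaks can be removed altogether, and the obstruction that remains is stronger than completeness. Section 3 gives the optimal rates for the marginal density, and Section 4 those for the bivariate density. Section 5 contains some complements.

Throughout, $\|\cdot\|$ is the $L^2$ norm and $N(\lambda)=\#\{j:\lambda_j<\lambda\}$. Positive constants $c,C$ may depend on the basis and on fixed parameters, but not on running indices or on $n$. We use the min–max principle and Dirichlet–Neumann bracketing freely ([14], Chapter XIII).

## 2. Uniform bounds for the basis functions

An *envelope* is a positive nonincreasing sequence $\{a_j\}$. A basis *obeys* it if $\|\phi_j\|_\infty\le a_j$ for all $j$. Write

$$A_q=\sum_{j\le q}a_j^2,\qquad B_q=\Big\{\sum_{j\le q}(j+1)a_j^4\Big\}^{1/2}.$$

Since $(j+1)a_j^2\le A_j$, we have $B_q\le A_q$.

**THEOREM 2.1.** *An envelope is obeyed by some eigenbasis if and only if $B_q\to\infty$. More precisely:*

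(i) *Every eigenbasis satisfies*

$$\lambda_q\le\lambda_j+\pi^2q^2\|\phi_j\|_\infty^4\qquad\text{for all }j,q\ge0.\tag{2.1}$$

*If it obeys $\{a_j\}$, then $\lambda_q\le\lambda_0+11\pi^2B_q^2$.*

(ii) *If $a_j\to0$ and $B_q\to\infty$, there is an even $C^\infty$ potential, nondecreasing on $[0,\infty)$, whose eigenbasis obeys $\{a_j\}$ and for which $\lambda_q\asymp B_q^2$.*

*Remark 2.1.* For $\kappa\ge0$, the envelope $(j+1)^{-1/2}\{\log(j+2)\}^{-\kappa}$ is thus obeyed by an eigenbasis exactly when $\kappa\le1/4$. By Theorem 2.3 below, the limit for arbitrary bases is $\kappa\le1/2$.

PROOF OF THEOREM 2.1. The first assertion follows from (i) and (ii). If $a_j\not\to0$, apply (ii) to the smaller envelope $c(j+1)^{-1/2}$.

(i) As in Payne, Pólya and Weinberger [13], we form trial functions by multiplying an eigenfunction. Let $\phi=\phi_j$ and $F(x)=\int_{-\infty}^x\phi^2$. For $w$ in the span of $\cos\pi kt$, $0\le k\le q$, put $h=w\circ F$. Both $h$ and $h'$ are bounded, and $\|\phi h\|^2=\int_0^1w^2$. Since $\{(\phi h)'\}^2=\phi'(\phi h^2)'+\phi^2h'^2$, the eigenvalue equation gives

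$$\mathcal E(\phi h)-\lambda_j\|\phi h\|^2=\int\phi^6\,w'(F)^2\le\|\phi\|_\infty^4\int_0^1w'^2\le\pi^2q^2\|\phi\|_\infty^4\|\phi h\|^2 .$$

The functions $\phi h$ form a space of dimension $q+1$, which proves (2.1). In particular, for $k\ge1$,

$$\lambda_{2^{k+1}-1}-\lambda_{2^k-1}\le4\pi^2\,4^ka_{2^k-1}^4\le11\pi^2\sum_{2^{k-1}\le j<2^k}(j+1)a_j^4 .$$

Also $\lambda_1-\lambda_0\le\pi^2a_0^4$. Add these inequalities over all $k$ with $2^k-1\le q$.

(ii) We use four facts about a normalized solution of $\phi''=(V-\lambda)\phi$.

(A) If $|V-\lambda|\le\omega^2$ on an interval of length $\ell$, with $\omega>0$ constant, then $\phi^2+\phi'^2/\omega^2$ varies there by a factor of at most $e^{2\omega\ell}$. Indeed, its derivative is at most $4|\phi\phi'|$ in absolute value.

(B) Where $V<\lambda$ and $V'\ge0$, Sonin's function $\phi^2+\phi'^2/(\lambda-V)$ is nondecreasing, since its derivative is $V'\phi'^2/(\lambda-V)^2$ (cf. [16], Section 7.31).

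(C) If $V\ge\lambda$ on $[y,\infty)$, then $\phi^2$ is convex and integrable there, hence nonincreasing.

(D) If $V=\lambda-\mu^2$ on an interval of length $L$, with $\mu\ge0$ constant, then $\phi^2+\phi'^2/\bar\mu^2\le C/L$ there. Here $\bar\mu=\max(\mu,1/L)$ and $C$ is absolute.

To prove (D), rescale to $L=1$. For $\mu\ge1$ use $\int_0^1\cos^2(\mu x+\vartheta)\,dx\ge(1-\sin1)/2$. For $\mu\le1$, the integral $\int_0^1\phi^2$ is a positive definite form in $(\phi(0),\phi'(0))$ that depends continuously on $\mu$, and (A) applies.

*Reduction.* It suffices to treat $a_0=1$ and to obtain

$$\|\phi_j\|_\infty\le Ca_{\lfloor j/10\rfloor},\qquad\lambda_q\ge cB_q^2.\tag{2.2}$$

Indeed, we may apply (2.2) to $\tilde a_j=a_{10(j+1)}/a_{10}$. Monotonicity gives $\tilde a_{\lfloor j/10\rfloor}\le Ca_j$ and $B_q\le C\tilde B_q$. Replacing $V(x)$ by $s^2V(sx)$ then multiplies all uniform norms by $\sqrt s$ and all eigenvalues by $s^2$. A small $s$ removes the constant in the first bound. The upper bound on $\lambda_q$ comes from (i).

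*Construction.* Let $J_m=\#\{j:a_j^2\ge2^{-m}\}$. These numbers are finite and tend to infinity. Set $m_0=0$ and $m_{k+1}=\min\{m:J_m\ge2J_{m_k}\}$, and define

$$M_k=J_{m_k},\qquad L_k=2^{m_k},\qquad\mu_k=M_k/L_k,\qquad v_k=\sum_{i<k}\mu_i^2 .$$

Both $M_k$ and $L_k$ at least double at each step, and $1/\mu_k\le L_k$.

Group the indices $j$ by the least $m$ with $a_j^2\ge2^{-m}$. Since $J_m<2M_i$ for $m_i\le m<m_{i+1}$, we get for all $q$ and $k$

$$B_q^2\le4\sum_{m\ge0}4^{-m}\min(J_m,q+1)^2\le22v_k+6(q+1)^2L_k^{-2}.\tag{2.3}$$

Letting $k\to\infty$ and then $q\to\infty$ shows that $v_k\to\infty$.

Put $x_0=0$ and $x_{k+1}=x_k+L_k+1/\mu_k$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$V(x)=\sum_{k\ge0}\mu_k^2\,\chi\big(\mu_k(|x|-x_k-L_k)\big).\tag{2.4}$$

This is a staircase. It equals $v_k$ on the $k$th step $[x_k,x_k+L_k]$, and it rises to $v_{k+1}$ on the $k$th ramp, which has length $1/\mu_k$.

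*Eigenvalues.* Let $v_k\le\lambda\le v_{k+1}$ and $\mu=\sqrt{\lambda-v_k}$. Impose Neumann conditions at $0,\pm x_1,\dots,\pm x_{k+1}$. The two half-lines have no spectrum below $\lambda$. Moreover $\sqrt{\lambda-v_i}\le\mu+\sum_{i\le l<k}\mu_l$ and $\sum_{i\le l}L_i\le2L_l$. With $M_{-1}=1/2$ we obtain

$$N(\lambda)\le2\sum_{i\le k}\big(1+L_i\sqrt{\lambda-v_i}\big)\le4L_k\mu+12M_{k-1}\le10M_k .\tag{2.5}$$

Suppose $v_k\le\lambda_q<v_{k+1}$ with $k\ge1$. Letting $\lambda\downarrow\lambda_q$ gives

$$(q+1)/L_k\le4\sqrt{\lambda_q-v_k}+6\mu_{k-1}\le10\sqrt{\lambda_q}.$$

By (2.3), $B_q^2\le C\lambda_q$. The finitely many $q$ with $\lambda_q<v_1$ are covered by enlarging $C$.

*Eigenfunctions.* Let $\phi=\phi_j$, $\lambda=\lambda_j\in[v_k,v_{k+1})$ and $\mu=\sqrt{\lambda-v_k}$. We claim that $\phi^2\le C/L_k$ everywhere. As $\phi^2$ is even, consider $x\ge0$.

On the $k$th step, (D) gives $\phi^2+\phi'^2/\bar\mu^2\le C/L_k$, where $\bar\mu\le\mu_k$. The bound extends over the $k$th ramp by (A) with $\omega=\mu_k$, and then to infinity by (C).

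For $k\ge1$ it remains to move to the left.

* If $\mu\ge\mu_{k-1}$, then $\bar\mu=\mu$, and (B) applies on $[0,x_k]$.
* If $\mu<\mu_{k-1}$, cross the $(k-1)$th ramp by (A) with $\omega^2=\mu^2+\mu_{k-1}^2$, noting that $\bar\mu\le\omega\le\sqrt2\,\mu_{k-1}$. At the left end of this ramp $\lambda-V=\omega^2$, so (B) carries the bound from there to the origin.

This proves the claim. By (2.5), $\lfloor j/10\rfloor<M_k$, so $a_{\lfloor j/10\rfloor}^2\ge1/L_k$. Hence (2.2) holds. QED.

For $a_j=(j+1)^{-\gamma}$ with $0<\gamma\le1/2$, the construction has $M_k\le CL_k^{1/(2\gamma)}$. The $k$th term of (2.4) vanishes for $|x|\le L_k$. Therefore

$$V(x)\le C(1+|x|)^{1/\gamma-2}\quad(\gamma<\tfrac12),\qquad V(x)\le C\log(2+|x|)\quad(\gamma=\tfrac12).\tag{2.6}$$

A convex potential cannot have such steps, and this changes the exponents.

**THEOREM 2.2.** *If the eigenbasis of a convex potential satisfies* (1.2) *with $\gamma\ge0$, then $\gamma\le1/6$ and*

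$$\sqrt{\lambda_q}\le C(q+1)^{2/3-2\gamma}.\tag{2.7}$$

*For $0\le\gamma\le1/6$, the potential $|x|^p$ with $1/(p+2)=\gamma+1/6$ satisfies* (1.2) *and attains the order in* (2.7).

*Remark 2.2.* The statement about $|x|^p$ is a classical consequence of turning point asymptotics. We include a short proof. The first statement requires no regularity beyond convexity.

PROOF OF THEOREM 2.2. We may assume $\min V=0$. The length $W(\lambda)$ of the interval $\{V\le\lambda\}$ is concave in $\lambda$ and tends to infinity. Bracketing gives

$$N(\lambda)\le1+W(\lambda)\sqrt\lambda/\pi,\qquad W(\lambda_q/2)\sqrt{\lambda_q/2}\le\pi(q+1).\tag{2.8}$$

Suppose first that $\gamma<1/3$, and put $\nu=1-2\gamma$. For almost every $\lambda$, one endpoint of $\{V\le\lambda\}$ moves with speed at least $W'(\lambda)/2$. Write $\ell^3=W'(\lambda)/2$. By convexity, $V$ has Lipschitz constant $\ell^{-3}$ between a minimum point and that endpoint.

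Assume that $\lambda\ell^2$ exceeds a large absolute constant. For $e\in[\lambda/4,3\lambda/4]$, choose $y$ in this interval with $V(y)=e$. Its distance from both ends is at least $\lambda\ell^3/4\ge\ell$. Fix $\psi\in C_c^\infty(0,1)$ with $\|\psi\|=1$, and let $u(x)=\ell^{-1/2}\psi((x-y)/\ell)$. Then $\|(H-e)u\|\le C_1\ell^{-2}$ with $C_1=1+\|\psi''\|$. Summing over the $j$ with $|\lambda_j-e|\le2C_1\ell^{-2}$, we find

$$\tfrac34\le\sum\langle u,\phi_j\rangle^2\le\ell\sum\|\phi_j\|_\infty^2 .$$

There are at least $c\lambda\ell^2$ disjoint windows of this kind below $\lambda$. Thus, for large $\lambda$,

$$c\lambda\ell\le\sum_{\lambda_j<\lambda}\|\phi_j\|_\infty^2\le CN(\lambda)^\nu\le C\big(W\sqrt\lambda\big)^\nu .$$

If instead $\lambda\ell^2$ is below the absolute constant, then $W'\le C\lambda^{-3/2}$. In both cases

$$W'W^{-3\nu}\le C\lambda^{3\nu/2-3}+CW^{-3\nu}\lambda^{-3/2}.$$

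Since $1<3\nu\le3$, integration from $\lambda$ to infinity yields

$$W^{1-3\nu}\le C\lambda^{3\nu/2-2}+CW^{-3\nu}\lambda^{-1/2}.$$

For large $\lambda$ the last term is at most half the left side. Hence $\lambda^{3/2}\le C(W\sqrt\lambda)^{3\nu-1}$, and (2.8) gives (2.7).

Concavity also gives $W(\lambda)\le C\lambda$ for large $\lambda$, so $\sqrt{\lambda_q}\ge cq^{1/3}$ by (2.8). Comparison with (2.7) forces $\gamma\le1/6$. The case $\gamma\ge1/3$ is excluded too, because (1.2) would then hold with $\gamma=1/4$.

Now let $V=|x|^p$ with $1\le p\le4$. By (2.8), $\sqrt{\lambda_q}\asymp(q+1)^{p/(p+2)}$, and $p/(p+2)=2/3-2\gamma$. For large $\lambda=\lambda_j$ put $\phi=\phi_j$, $X=\lambda^{1/p}$ and $\ell=X^{-(p-1)/3}$. On $(0,X-\ell]$ define

$$\omega=\sqrt{\lambda-V},\qquad\rho=-V'/(4\omega^3),\qquad S=\omega\phi^2+\phi'^2/\omega .$$

Here $\rho$ is monotone, $|\rho|\le1/2$, and $\omega(X-\ell)\asymp1/\ell$. Differentiation gives $(S+2\rho\phi\phi')'=2\rho'\phi\phi'$. Since $2|\phi\phi'|\le S$, the function $S$ varies by a bounded factor.

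Also $\int_0^{X/2}\omega S\le2\lambda$, so $S\le C\sqrt\lambda/X$. Using (A) on $[X-\ell,X]$ and (C) beyond $X$, we conclude that

$$\|\phi_j\|_\infty^2\le C\ell\sqrt\lambda/X=CX^{(p-4)/6}\asymp j^{-2\gamma}.\qquad\text{QED.}$$

For comparison we treat arbitrary bases. The construction dilutes one prescribed function among many small ones. This is a known device; see Bourgain [3] and Malinnikova [11].

**THEOREM 2.3.** *An envelope is obeyed by some orthonormal basis of $L^2(\mathbb R)$ if and only if $A_q\to\infty$. The basis can be chosen so that the span of $\phi_0,\dots,\phi_q$ contains all step functions on $2^l$ equal cells of $[0,1)$ whenever $2^l\le cA_q$.*

PROOF. Parseval's identity for $1_{[0,t]}$ gives $t\le t^2\sum a_j^2$ for every $t>0$. This proves necessity.

Conversely, split the indices into consecutive blocks $I_k$, each with at least two elements, such that $s_k^2=\sum_{I_k}a_j^2$ lies in $[4,4+2a_0^2]$. Partition the complement of $[0,1)$ into bounded intervals. Allot $|I_k|-1$ of them to block $k$, each of length at least $\max(1,4/\min_{I_k}a_j^2)$.

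The normalized Walsh systems of these intervals and of $[0,1)$ together form a basis bounded by $1$. Set aside the constant functions of the allotted intervals. List the others as $u_0,u_1,\dots$, with $u_{2k}$ the $k$th Walsh function of $[0,1)$.

Apply to $u_k$ and the constants allotted to block $k$ an orthogonal matrix with first column $(a_j/s_k)_{j\in I_k}$. Call the results $\phi_j$, $j\in I_k$. The constants have disjoint supports, so $|\phi_j|\le a_j/2+a_j/2$. At least $cA_q-1$ blocks are complete by index $q$, which gives the last assertion. QED.

## 3. Optimal mean square rates for the marginal density

For three families of bases satisfying (1.2), define $d_q$, $q\ge2$, as follows.

| Family | Range of $\gamma$ | $d_q$ for $\gamma<1/2$ | $d_q$ for $\gamma=1/2$ |
|---|---|---|---|
| all orthonormal bases | $0\le\gamma\le1/2$ | $q^{1-2\gamma}$ | $\log q$ |
| eigenbases | $0<\gamma\le1/2$ | $q^{1-2\gamma}$ | $\sqrt{\log q}$ |
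| eigenbases of convex potentials | $0\le\gamma\le1/6$ | $q^{2/3-2\gamma}$ | impossible |

The *extremal basis* in the three rows is, respectively, that of Theorem 2.3, that of Theorem 2.1(ii), and that of $|x|^p$. In the first two we take $a_j=(j+1)^{-\gamma}$.

Fix $\bar\alpha>0$. Let $\mathscr P(b,R)$ be the class of stationary sequences with $\sum_{k\ge1}\alpha(k)\le\bar\alpha$ whose density is square integrable and satisfies $\sum_{j\ge q}\theta_j^2\le R(q+1)^{-b}$ for all $q\ge0$.

**THEOREM 3.1.** *Fix a row of the table, $\gamma$ in its range, and $b>0$. Put $\varepsilon_n=\min_{q\ge2}(d_q/n+q^{-b})$.*

(i) *For every basis of the family that satisfies* (1.2), *the estimate* (1.1) *with the minimizing $q$ has $\mathrm E\|\hat f-f\|^2=O(\varepsilon_n)$, uniformly on $\mathscr P(b,R)$.*

(ii) *For the extremal basis, all sufficiently large $R$, and all large $n$,*

$$\inf_{\tilde f}\ \sup_{\mathscr P(b,R)}\mathrm E\|\tilde f-f\|^2\ge c\,\varepsilon_n ,$$

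*where the infimum is over all estimates. This holds already for independent observations.*

*Remark 3.1.* In the first two rows, $\gamma<1/2$ and $b=r-1+2\gamma$ give exactly the rate (1.3). The third row gives the faster rate $n^{-b/(b+2/3-2\gamma)}$, which at $\gamma=1/12$ is the Hermite rate of [2] and [7]. At $\gamma=1/2$ the rates are $(\log n)/n$ and $\sqrt{\log n}/n$. The latter also occurs for normal mixtures (Kim [10]).

The lower bounds need perturbations that use few basis functions and keep the density nonnegative. We localize them by the wave equation method of Cheeger, Gromov and Taylor [4]. Localized spectral kernels were applied to density estimation in [6].

**LEMMA 3.1.** *For each extremal basis and each $\beta>1$ there is a bounded density $f_*$, with coefficients $O((j+1)^{-\beta})$, that has the following property. For every large $Q$, the span of $\phi_0,\dots,\phi_Q$ contains $D\asymp d_Q$ functions $w_1,\dots,w_D$ such that*

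$$\sum_i|w_i|\le C\sqrt D\,f_*,\qquad\int|w_i|\le C/\sqrt D.\tag{3.1}$$

*Moreover, with $\bar w_i=w_i-f_*\int w_i$, for all $z\in\mathbb R^D$,*

$$\Big\|\sum z_iw_i\Big\|\le|z|,\qquad\Big\|\sum z_i\bar w_i\Big\|\ge|z|/2 .\tag{3.2}$$

PROOF. In the first row, take $f_*=1_{[0,1)}$ and the Haar functions of one suitable level. In the other two rows $\sqrt{\lambda_Q}\asymp d_Q$, and we proceed as follows.

Let $u_0(x)=(1+x^2)^{-1}$ and $\bar V(x)=\max_{|y-x|\le1}V(y)$. By the Feynman–Kac formula, $e^{-tH}u_0$ is nonnegative, at most $1$, and has integral at most $\pi$. Keeping only the paths that stay within distance $1$ of $x$ gives

$$e^{-tH}u_0(x)\ge c_T\,e^{-t\bar V(x)}u_0(x),\qquad0<t\le T .$$

If $\gamma=1/2$, take $f_*$ proportional to $e^{-TH}u_0$. Otherwise take it proportional to

$$\int_0^\infty t^{m-1}e^{-t}e^{-tH}u_0\,dt=(m-1)!\,(H+1)^{-m}u_0,$$

which is at least $c(1+\bar V)^{-m}u_0$. The coefficients are $O(e^{-T\lambda_j})$ in the first case and $O(\lambda_j^{-m})$ in the second. For large $T$ or $m$ they are $O((j+1)^{-\beta})$, so $f_*$ is continuous. By (2.6), or because $V=|x|^p$, there is a $K$ with

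$$f_*(x)\ge c(1+|x|)^{-K}.\tag{3.3}$$

Let $\Lambda=\sqrt{\lambda_Q}$ and $D=\lfloor\eta\Lambda\rfloor$, with $\eta>0$ small and fixed. Take $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\|\psi\|=1$. The function $\psi_i(x)=\sqrt D\,\psi(Dx-i+1)$ is supported in $\Delta_i=[(i-1)/D,i/D]$. Choose an even $\zeta\in C_c^\infty(-1,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1/2,1/2]$. Set

$$w_i=\zeta(\sqrt H/\Lambda)\psi_i=\frac1{2\pi}\int\hat\zeta(t)\cos(t\sqrt H/\Lambda)\psi_i\,dt .$$

Then $w_i$ lies in the required span, $\|w_i'\|^2\le\mathcal E(w_i)\le\Lambda^2$, and the first part of (3.2) holds.

For a locally integrable $V\ge0$, the contraction $\cos(s\sqrt H)$ enlarges supports by at most $|s|$ ([8], Section 3). Since $\hat\zeta$ decays rapidly, the $L^2$ norm of $w_i$ on the set at distance at least $y$ from $\Delta_i$ is at most $C(1+\Lambda y)^{-2K-4}$. Integrating $(w_i^2)'$ over the half-line from $x$ that points away from $\Delta_i$ gives

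$$|w_i(x)|\le C\sqrt\Lambda\,\{1+\Lambda\operatorname{dist}(x,\Delta_i)\}^{-K-2}.$$

Together with (3.3), this proves (3.1).

Finally let $u=\sum z_i\psi_i$, so that $\|u\|=|z|$. For small $\eta$ and large $Q$ we have $\mathcal E(u)\le\Lambda^2|z|^2/16$. At most a quarter of $\|u\|^2$ therefore comes from eigenvalues above $\Lambda^2/4$, and $\langle\sum z_iw_i,u\rangle\ge\frac34|z|^2$.

By (3.1), $|\sum z_i\int w_i|\le C|z|$. Also $|\langle f_*,u\rangle|\le o(1)|z|$ as $Q\to\infty$, because $f_*$ is continuous and $\int\psi_i=0$. Thus $\langle\sum z_i\bar w_i,u\rangle\ge|z|^2/2$ for large $Q$, which completes (3.2). QED.

We use Assouad's lemma in the following form ([17], Theorem 2.12). Let laws $P_\sigma$ and functions $f_\sigma$ be indexed by $\sigma\in\{-1,1\}^D$. Suppose that neighbouring laws have Kullback–Leibler divergence at most $C$, and that $\|f_\sigma-f_{\sigma'}\|^2$ is at least $\tau$ times the Hamming distance. Then every estimate has maximal risk at least $c\tau D$, where $c$ depends only on $C$.

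PROOF OF THEOREM 3.1. (i) Let $K_q=\sup_x\sum_{j\le q}\phi_j^2(x)$. For an eigenbasis, every unit vector $u$ in the span of $\phi_0,\dots,\phi_q$ has $u(x)^2\le\|u\|\|u'\|\le\sqrt{\lambda_q}$. Hence $K_q\le\sqrt{\lambda_q}$. By (1.2), Theorem 2.1(i) or Theorem 2.2, according to the row,

$$K_q\le Cd_q.\tag{3.4}$$

Dehling's inequality [9] states that if Hilbert space valued variables $U,U'$ have norm at most $M$ and strong mixing coefficient $\alpha$, then $|\mathrm E\langle U,U'\rangle-\langle\mathrm EU,\mathrm EU'\rangle|\le CM^2\alpha$, with $C$ absolute. Applied to the vectors $(\phi_j(X_i))_{j\le q}$, it gives

$$\mathrm E\|\hat f-f\|^2\le C(1+\bar\alpha)K_q/n+\sum_{j>q}\theta_j^2.\tag{3.5}$$

This proves (i).

(ii) Let $Q$ be the largest integer with $d_Q/n\le Q^{-b}$. Then $Q\to\infty$ and $\varepsilon_n\le2d_{Q+1}/n\le Cd_Q/n$. Apply Lemma 3.1 with $\beta>b+1$, and put

$$f_\sigma=f_*+n^{-1/2}\sum_i\sigma_i\bar w_i .$$

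By (3.1), $|f_\sigma-f_*|\le C\sqrt{D/n}\,f_*\le f_*/2$ for large $n$. So $f_\sigma$ is a density.

It is the sum of a bounded multiple of $f_*$ and a combination of $\phi_0,\dots,\phi_Q$ with squared norm at most $D/n\le CQ^{-b}$. Independent sampling from $f_\sigma$ thus belongs to $\mathscr P(b,R)$, for an $R$ that does not depend on $n$.

If $\sigma$ and $\sigma'$ differ only in coordinate $i$, the divergence between the laws of the samples is at most

$$n\int\frac{(f_\sigma-f_{\sigma'})^2}{f_{\sigma'}}\le8\int\frac{w_i^2}{f_*}\le C\sqrt D\int|w_i|\le C.$$

By (3.2), Assouad's lemma applies with $\tau=1/n$. The risk is at least $cD/n$, which is of order $\varepsilon_n$. QED.

We turn to the pointwise error. For $r>2$, define $\mathscr P^*(r,R)$ like $\mathscr P(b,R)$, but with the condition $\sum_{j\ge q}|\theta_j|\le R(q+1)^{1-r/2}$. This is the condition of Theorem 2.2 of [1], with the absolute values that its proof requires. We identify $f$ with its uniformly convergent series.

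**THEOREM 3.2.** *In the first two rows of the table, both parts of Theorem* 3.1 *hold for the risk $\sup_x\mathrm E[\tilde f(x)-f(x)]^2$ on $\mathscr P^*(r,R)$, with $\varepsilon_n$ replaced by*

$$\varepsilon_n^*=\min_{q\ge2}\big(d_q^2/n+q^{2-r-2\gamma}\big),$$

*except that the lower bound now uses dependent observations.*

*Remark 3.2.* For $\gamma<1/2$ we have $\varepsilon_n^*\asymp n^{-1+2(1-2\gamma)/(r-2\gamma)}$. If $\gamma>0$, this is faster than the rate $n^{-1+2(1-\gamma)/r}$ stated in [1]. The variance bound needed for it appears there as an intermediate step in (2.17). The lower bound shows that no further gain is possible.

PROOF OF THEOREM 3.2. The estimate $\hat f(x)$ is an average of variables bounded by $K_q$. By the covariance inequality and (3.4), its variance is at most $Cd_q^2/n$. Its bias is at most $Cq^{1-r/2-\gamma}$. This gives the upper bound.

For the lower bound, let $Q$ be the largest integer with $d_Q^2/n\le Q^{2-r-2\gamma}$. Apply Lemma 3.1 with $\beta=r$. For a small fixed $\epsilon\in(0,1)$ put

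$$f_0=f_*,\qquad f_1=f_*+\epsilon\sqrt{D/n}\;\bar w_1 .$$

Since $D/\sqrt n\to0$, (3.1) shows that $f_1$ is a density. In these two rows $D\ge cQ^{1-2\gamma}$. The absolute sum of the coefficients of $\sqrt{D/n}\,w_1$ is therefore at most $\{(Q+1)D/n\}^{1/2}\le CQ^{1-r/2}$. Both densities thus satisfy the coefficient condition for large $R$.

By (3.1) and (3.2), $\|\bar w_1\|_\infty\ge\|\bar w_1\|^2/\int|\bar w_1|\ge c\sqrt D$. Hence, for some $x$,

$$|f_1(x)-f_0(x)|\ge c\epsilon D/\sqrt n,\qquad t:=\tfrac12\int|f_1-f_0|\le C\epsilon/\sqrt n .$$

As in lower bounds for contamination models [5], write $f_i=(1-t)h+th_i$ with densities $h,h_0,h_1$. Let $\{Z_k\}$ be a stationary chain on $\{0,1\}$ with $\mathrm P(Z_k=1)=t$. At each step it is redrawn from this law with probability $t/\bar\alpha$, and otherwise it is unchanged. Under hypothesis $i$, given the chain, let the $X_k$ be independent, with density $h$ if $Z_k=0$ and $h_i$ if $Z_k=1$.

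The marginal density is $f_i$. By the Markov property, the covariance of a past event and a future event at lag $k$ is that of two $[0,1]$-valued functions of $Z_0$ and $Z_k$. Thus $\alpha(k)\le t(1-t/\bar\alpha)^k$, and $\sum\alpha(k)\le\bar\alpha$.

For small $\epsilon$ and large $n$,

$$\mathrm P(Z_1=\dots=Z_n=0)\ge1-t-nt^2/\bar\alpha\ge1/2.$$

Both laws of the sample therefore dominate $\frac12h^{\otimes n}$. Under one of them, the risk at $x$ is at least $\frac18[f_1(x)-f_0(x)]^2\ge c\varepsilon_n^*$. QED.

## 4. Optimal mean square rates for the bivariate density

Let $g\in L^2(\mathbb R^2)$ be the density of $(X_1,X_2)$, and observe $X_1,\dots,X_{n+1}$. Let $\delta_{jk}$ be the coefficients of $g$ in an orthonormal basis with

$$\|\psi_{jk}\|_\infty\le C(j+1)^{-\gamma_1}(k+1)^{-\gamma_2},\qquad0\le\gamma_i<1/2.\tag{4.1}$$

Put $\nu_i=1-2\gamma_i$ and take $r_i>2\nu_i$. Write $b_i=r_i/2-\nu_i$, $\rho_i=\nu_i/r_i$ and $\rho=\max(\rho_1,\rho_2)$. Consider the stationary sequences with $\sum\alpha(k)\le\bar\alpha$ and

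$$\sum_{j\ge q_1}\sum_{k\ge q_2}\delta_{jk}^2\le R(q_1+1)^{-b_1}(q_2+1)^{-b_2}\qquad\text{for all }q_1,q_2\ge0.\tag{4.2}$$

This is the hypothesis of Theorem 3.1 of [1], imposed for every pair of cut-offs.

**THEOREM 4.1.** *Let $\varepsilon_n'=n^{-1+2\rho}$ if $\rho_1\ne\rho_2$, and $\varepsilon_n'=n^{-1+2\rho}\log n$ if $\rho_1=\rho_2$. For every basis satisfying* (4.1), *some series estimate has integrated mean square error $O(\varepsilon_n')$, uniformly on this class. For some such basis, and large $R$ and $n$, every estimate has maximal risk at least $c\varepsilon_n'$.*

*Remark 4.1.* The rate $n^{-1+\rho_1+\rho_2}$ stated in [1] is $o(\varepsilon_n')$. For the basis of the theorem, no estimate attains it uniformly. The reason is that equation (3.2) of [1] omits the coefficients for which exactly one index exceeds its cut-off. We use instead the hyperbolic truncation familiar from mixed smoothness (Neumann [12]).

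PROOF OF THEOREM 4.1. Group the indices into blocks $2^{l_1}\le j+1<2^{l_1+1}$, $2^{l_2}\le k+1<2^{l_2+1}$, and put $t_i=r_il_i/2$. By (4.1) and the covariance inequality, the empirical coefficients of a block have total variance at most $Cn^{-1}2^{2\rho_1t_1+2\rho_2t_2}$. By (4.2), its squared coefficients sum to at most $R\,2^{2\rho_1t_1+2\rho_2t_2-t_1-t_2}$.

Keep the blocks with $2^{t_1+t_2}\le n$. The risk is then at most

$$C\sum_{l_1,l_2\ge0}2^{2\rho_1t_1+2\rho_2t_2}\min(n^{-1},2^{-t_1-t_2}).$$

Over the strip $m\le t_1+t_2<m+1$, the first factor sums to $O(2^{2\rho m})$ if $\rho_1\ne\rho_2$, and to $O((m+1)2^{2\rho m})$ otherwise. Since $0<2\rho<1$, summing over $m$ gives $O(\varepsilon_n')$.

For the lower bound, take the product of the two bases of Theorem 2.3 with exponents $\gamma_1$ and $\gamma_2$. In the $i$th basis, the Haar functions of level $l$ use only indices below $C2^{l/\nu_i}$. Choose $l$ with $2^l\asymp n^{2\rho}$. On $[0,1)^2$ let

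$$g_\sigma(x,y)=1+n^{-1/2}\sum\sigma_{hh'}\,h(x)h'(y),$$

where $h,h'$ run over the Haar functions of levels $l_1,l_2$. If $\rho_1=\rho_2$, use all pairs with $l_1+l_2=l$. If $\rho_1>\rho_2$, use only $(l,0)$. The remaining case is symmetric.

Each pair of levels contributes squared norm $2^l/n\asymp2^{-sl}$, where $s=1/(2\rho)-1$. When $\rho_1>\rho_2$ we have $b_1=s\nu_1$. The perturbation then enters (4.2) only if $q_1\le C2^{l/\nu_1}$ and $q_2\le C$, so (4.2) holds.

When $\rho_1=\rho_2$ we have $b_i=s\nu_i$. Put $t=\sum_i\nu_i\log_2(q_i+1)$. At most $(l-t+C)_+$ pairs of levels enter (4.2). Their sum has squared norm at most $C(l-t+C)_+2^{-sl}\le C2^{-st}$, so (4.2) holds again.

Each $g_\sigma$ has uniform marginals, and $|g_\sigma-1|\le\eta_n=(l+1)\sqrt{2^l/n}\to0$ on the square. It is therefore the transition density and the bivariate density of a stationary Markov chain. Doeblin's minorization gives $\alpha(k)\le\eta_n^k$, so this chain belongs to the class for large $n$.

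Neighbouring chains have divergence at most $n\int(g_\sigma-g_{\sigma'})^2/g_{\sigma'}\le8$. The number of signs is of order $n\varepsilon_n'$, and Assouad's lemma completes the proof. QED.

## 5. Concluding remarks

(i) The classes above depend on the basis, so one may ask how large $\gamma$ can be for a basis that approximates as well as the Hermite basis. The answer is $1/4$.

For $\gamma=1/4$, the potential (2.4) satisfies $|V^{(i)}(x)|\le C_i(1+|x|)^{2+i}$ and $\lambda_q\asymp q+1$. The coefficient of $d^l/dx^l$ in $H^m$ is therefore $O((1+|x|)^{2m-l})$. By the Hermite recurrences, $\|H^mu\|\le C_mM^m\|u\|$ for $u$ in the span of the first $M$ Hermite functions. The part of $u$ beyond index $q$ in the new basis thus has norm at most $C_m\min\{1,(M/q)^m\}\|u\|$. Summing over dyadic $M$ with $m>b/2$, we see that each Hermite class $\mathscr P(b,R)$ lies in a class $\mathscr P(b,CR)$ of the new basis.

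No orthonormal basis with $\gamma>1/4$ has this property. Otherwise Theorem 3.1(i) for that basis would contradict Theorem 3.1(ii) for $V=x^2$.

(ii) Theorem 2.1(i) and (3.5) bound the integrated variance by $CB_q/n$ for any eigenbasis that obeys $\{a_j\}$. The argument of [1] gives $CA_q/n$. For the envelope of Remark 2.1 with $\kappa=1/4$, the risk on $\mathscr P(b,R)$ is consequently $O(\sqrt{\log\log n}/n)$. We have proved matching minimax lower bounds only for the power envelopes (1.2).
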